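\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{conjecture}{Conjecture}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\T}{\mathcal T}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}

\begin{document}
\sloppy

\begin{center}
{\large\bf The unit circle property of Witte and Forrester for Gaussian Beta Ensembles holds at all large orders}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{15pt}

\noindent{\bf Abstract}: The coefficient of order $l$ in the $\frac1N$ expansion of a moment of the Gaussian $\beta$ ensemble is, after normalization, a polynomial of degree $l$ in $\kappa=\frac\beta2$. Witte and Forrester observed on the first moments that its zeros lie on the circle $|\kappa|=1$. We prove this for all moments at once when $l$ is larger than an absolute constant $l_0$, and also when $l\le6$. The same holds for the coefficients of the resolvent at every real point outside the support. For $l\ge l_0$ the zeros of consecutive orders interlace. These results come from a large order asymptotic formula for complex $\beta$, uniform in the degree of the moment. The constant $l_0$ is not computed, so finitely many orders remain open.

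\section{Notation and large $N$ expansion}

\subsection{Introduction to the problem}

We study the Gaussian Beta Ensembles, with partition function
\begin{equation}\label{model}
Z_N=\int_{\mathbb R^N} d\lambda\,\prod_{i<j}|\lambda_i-\lambda_j|^{2\kappa}\,e^{-\frac{N\kappa}{2}\sum_i\lambda_i^2},\qquad \kappa=\frac\beta2,\qquad \hbar=\sqrt\kappa-\frac1{\sqrt\kappa}.
\end{equation}
This is the notation of Marchal \cite{Ma}, with the coupling constant scaled to $T=1$. The resolvent has an expansion in $\frac1N$ \cite{BG} whose coefficients $W_1^{(l)}(x)$ are polynomials in $\hbar$. Witte and Forrester \cite{WF} computed them for $l\le6$, together with the first moments, and found two patterns. The first concerns the dependence on $x$. It is the subject of \cite{Ma}, where it is proved for the two highest coefficients in $\hbar$ and for the constant one. The other coefficients escape that method, because the loop equations do not close at coinciding points.

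The second pattern concerns the dependence on $\beta$: in the computed moments, the coefficient of each power of $N$ vanishes only on the circle $|\kappa|=1$. Similar observations were made for the structure function of the log-gas \cite{FJM} and for the Laguerre ensemble \cite[Remark 3.12]{FRW}. This property involves all the coefficients in $\hbar$ together, at imaginary values of $\hbar$. There the coefficients enter with alternating signs and the probability measure \eqref{model} is not available.

Several descriptions of the expansion are now known. It counts maps weighted by their non-orientability \cite{LC} (see \cite{Bu} for another model), it is computed by the refined topological recursion \cite{CDO}, and its edge limit is given by Brownian integrals \cite{Xu}. Large orders have been studied for $\beta=2$, see \cite{EGGGL,EFLW}, and a formal instanton computation for general $\beta$ appears in \cite{GM}. We are not aware of a result on the zeros beyond explicit low orders.

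In this article we prove the unit circle property at all sufficiently large orders, with a threshold that does not depend on the moment. We also explain it. At order $l$, the coefficient is asymptotically proportional to
\[
\Gamma(1+\kappa)\,\Lambda^{-\kappa}+(-\kappa)^l\,\Gamma(1+1/\kappa)\,\Lambda^{-1/\kappa}
\]
near the circle, for a number $\Lambda\in[2l+2,6l]$, and the zeros are the points where the two terms cancel. To obtain this we replace the loop equations by a linear recursion with positive coefficients. The recursion hides the duality $\kappa\to\frac1\kappa$. Comparing it with its dual therefore gives a new identity, and this identity is what lets the estimates reach the circle.

\subsection{Resolvent and moments}

The even moments are polynomials in $\frac1N$ up to a factor $N$. We write
\begin{equation}\label{moments}
\Big\langle\sum_{i=1}^N\lambda_i^{2p}\Big\rangle=\sum_{l=0}^pN^{1-l}\kappa^{-l}M_{p,l}(\kappa).
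\end{equation}
For example $M_{1,1}=1-\kappa$, $M_{2,2}=3-5\kappa+3\kappa^2$ and $M_{3,3}=15-32\kappa+32\kappa^2-15\kappa^3$. The resolvent $W_1(x)=\langle\sum_i\frac1{x-\lambda_i}\rangle$ has the expansion $\sum_lN^{1-l}\kappa^{-l/2}W_1^{(l)}(x)$, where
\begin{equation}\label{resolvent}
M_l(x;\kappa):=\kappa^{l/2}\,W_1^{(l)}(x)=\sum_{p\ge l}\frac{M_{p,l}(\kappa)}{x^{2p+1}}.
\end{equation}
We need only one consequence of the loop equations: $W_1^{(l)}$ is a polynomial in $\hbar$ of degree at most $l$, with the parity of $l$. Equivalently $M_{p,l}$ is a polynomial which satisfies the duality (\cite{DE}, \cite[Theorem 2]{WF})
\begin{equation}\label{duality}
M_{p,l}(\kappa)=(-\kappa)^lM_{p,l}(1/\kappa).
\end{equation}

\section{A linear recursion in the Gaussian case}

\subsection{A closed system for the resolvent}

We insert a characteristic polynomial in the average and integrate by parts. This is a standard device, and differential-difference systems of the same kind are used for instance in \cite{RF}. For indeterminates $t,a,b$, consider
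\begin{equation}\label{system}
x\,u_K=u_{K+1}+\big(t+(K-1)b\big)u_{K-1}-\frac aK\,\partial_xu_K\quad(K\ge1),\qquad u_0=1.
\end{equation}
Comparing powers of $\frac1x$ shows that there is a unique solution with $u_K\in x^{-1}\mathbb Q[t,a,b][[x^{-1}]]$ for $K\ge1$. The coefficient of $x^{-2p-1}$ in $u_1$ is homogeneous of degree $p+1$ in $(t,a,b)$.

\begin{proposition}\label{linear}
Let $a,\kappa>0$, $b=-a\kappa$ and $t=-Nb$. For the weight $\prod_{i<j}|\lambda_i-\lambda_j|^{2\kappa}e^{-\sum_i\lambda_i^2/2a}$ we have $u_1=\frac tN\langle\sum_i\frac1{x-\lambda_i}\rangle$ as series in $\frac1x$.
\end{proposition}

\begin{proof}
Let $\psi(s)=\prod_i(s-\lambda_i)$, $\psi_i=\psi/(s-\lambda_i)$ and $\partial_i=\partial/\partial\lambda_i$. The operator
\[
\mathcal L=\sum_i\Big(a\,\partial_i^2-\lambda_i\partial_i-2b\sum_{j\ne i}\frac{1}{\lambda_i-\lambda_j}\partial_i\Big)
\]
satisfies $\langle g\,\mathcal L\psi\rangle=-a\langle\nabla g\cdot\nabla\psi\rangle$ for every polynomial $g(\lambda)$. From $\partial_i\psi=-\psi_i$ we get $\mathcal L\psi=-L\psi$, where $L=N-s\partial_s-b\,\partial_s^2$. Hence
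\begin{equation}\label{ibp}
L\langle\psi g\rangle=-a\sum_i\langle\psi_i\,\partial_ig\rangle.
\end{equation}
Let $H_n(s)$ be the monic Hermite polynomials of variance $-b$. They satisfy $LH_{N-K}=KH_{N-K}$ and $sH_n=H_{n+1}-nbH_{n-1}$. Taking $g=1$ gives $\langle\psi\rangle=H_N$. Now set
\[
\Psi=\frac tN\sum_i\Big\langle\frac{\psi}{x-\lambda_i}\Big\rangle,\qquad U=\frac tN\sum_i\Big\langle\frac{\psi_i}{x-\lambda_i}\Big\rangle=\sum_{K=1}^Nu_K(x)H_{N-K}(s).
\]
Then $\Psi=tH_{N-1}+(s-x)U$, and \eqref{ibp} gives $L\Psi=a\,\partial_xU$. Put $u_0=1$ and $u_K=0$ for $K>N$. For $K\le N$, the coefficient of $H_{N-K}$ in $L\Psi=a\,\partial_xU$ is \eqref{system}. For $K>N$, \eqref{system} holds because $t+Nb=0$. Finally $u_1$ is the leading coefficient of $U$ in $s$.
\end{proof}

\subsection{Rewriting of the system on the spectral curve}

The model \eqref{model} corresponds to $t=1$, $a=\frac1{N\kappa}$, $b=-\frac1N$. We use the variables
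\[
x=\zeta+\frac1\zeta,\qquad y=\sqrt{x^2-4}=\frac1\zeta-\zeta,\qquad q=\zeta^2,\qquad r=\frac q{1-q}=\frac\zeta y,\qquad D=r\partial_r,
\]
with $\zeta\sim\frac1x$ at infinity. For $m\ge1$ let $A_m=r(1+r)\big[\frac2m(1+r)D-1-2r\big]$, so that
\begin{equation}\label{Am}
A_mr^d=\Big(\frac{2d}m-1\Big)r^{d+1}+\Big(\frac{4d}m-3\Big)r^{d+2}+\Big(\frac{2d}m-2\Big)r^{d+3}.
\end{equation}
We define polynomials $f_m^{(l)}(r;a,b)$, homogeneous of degree $l$ in $(a,b)$. We set $f_0^{(l)}=\delta_{l,0}$, $f_m^{(l)}=0$ for $m<0$ or $m>2l$, and for $m\ge1$
\begin{equation}\label{rec}
f_m^{(l+1)}=f_{m+1}^{(l+1)}+aA_mf_m^{(l)}+r(1+r)\Big[\big((m-1)b+ar\big)f_{m-1}^{(l)}+(m-1)\,b\,r\,f_{m-2}^{(l)}\Big].
\end{equation}
By induction, for $l\ge1$ the polynomial $f_m^{(l)}$ contains only powers $r^d$ with
\begin{equation}\label{support}
\max(l+1,m)\le d\le3l .
\end{equation}
Since $d\ge m$ in \eqref{Am}, all its coefficients in $(r,a,b)$ are nonnegative.

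\begin{proposition}\label{centered}
For $t=1$ we have $u_K=\zeta^K\sum_{m=0}^K\binom Km r^{-m}\sum_{l\ge0}f_m^{(l)}$. In particular, for $l\ge1$,
\begin{equation}\label{Wf}
M_l(x;\kappa)=y\,f_1^{(l)}(r;1,-\kappa).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{support} the proposed $u_K$ is a well defined series, of order $x^{-K}$. It is enough to check \eqref{system}. We have $\partial_x=-r\partial_\zeta$ and $\zeta\partial_\zeta=2(1+r)D$. So for $u_K=\zeta^Kv(K)$ the system reads
\[
v(K)-v(K-1)-q\big(v(K+1)-v(K)\big)=b(K-1)v(K-1)+ar\Big(v(K)+\frac{2(1+r)}KDv(K)\Big).
\]
Insert $v(K)=\sum_m\binom Kmv_m$ with $v_0=1$, and put $e_m=\binom{K-1}{m-1}$. We use Pascal's rule and the identities
\[
\binom Km=e_m+e_{m+1},\qquad \frac mK\binom Km=e_m,\qquad (K-1)\binom{K-1}m=m\,e_{m+1}+(m+1)e_{m+2}.
\]
The coefficients of $e_m$ on the two sides agree when
\[
(1-q)v_m-qv_{m+1}=b(m-1)(v_{m-1}+v_{m-2})+ar\Big(v_m+v_{m-1}+\frac{2(1+r)}mDv_m\Big).
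\]
For $v_m=r^{-m}\sum_lf_m^{(l)}$, this equation multiplied by $(1+r)r^m$ is the sum of \eqref{rec} over $l$. Formula \eqref{Wf} follows from the case $K=1$ and Proposition \ref{linear}.
\end{proof}

The first two orders are
\begin{align*}
f_1^{(1)}&=(a+b)\,r^2(1+r),\\
f_1^{(2)}&=r^3(1+r)^2\big[3a^2+5ab+3b^2+(5a^2+9ab+5b^2)r\big],
\end{align*}
in agreement with \cite{WF,Ma}. By \eqref{duality} and \eqref{Wf},
\begin{equation}\label{sym}
f_1^{(l)}(r;a,b)=f_1^{(l)}(r;b,a).
\end{equation}
The polynomials $f_m^{(l)}$ with $m\ge2$ do not have this symmetry.

\subsection{A common basis for the moments and the resolvent}

\begin{definition}
For $l\ge1$ and $l+1\le d\le3l$, let $P_{l,d}(z)$ be the coefficient of $r^d$ in $f_1^{(l)}(r;1,z)$. Let $G_{l,d}(z)$ be the sum of the terms of degree at most $\frac l2$ in $(1-z)P_{l,d}(z)$.
\end{definition}

Throughout the paper $z=-\kappa$. The symmetry \eqref{sym} gives
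\begin{equation}\label{split}
(1-z)P_{l,d}(z)=G_{l,d}(z)-z^{l+1}G_{l,d}(1/z).
\end{equation}
A change of variable in the residue gives $[x^{-2p-1}]\,\zeta\phi(q)=[q^p](1-q)(1+q)^{2p}\phi(q)$ for any series $\phi$. Hence, for $d\ge2$,
\begin{equation}\label{omega}
\omega_p(d):=[x^{-2p-1}]\,y\,r^d=[q^{p+1-d}]\,\frac{(1+q)^{2p}}{(1-q)^{d-2}}.
\end{equation}
This number is positive for $d\le p+1$, equal to $1$ for $d=p+1$, and zero for $d>p+1$. Thus both $M=M_{p,l}$ (for $p\ge l$) and $M=M_l(x;\cdot)$ (for $x>2$) have the form
\begin{equation}\label{mix}
M(\kappa)=\sum_{d=l+1}^{3l}\omega(d)\,P_{l,d}(-\kappa),\qquad \omega(d)\ge0,\quad\omega(l+1)>0,
\end{equation}
with $\omega(d)=\omega_p(d)$ and $\omega(d)=y\,r^d$ respectively.

\section{Main theorems}

The observation of Witte and Forrester can be stated as follows.

\begin{conjecture}[after \cite{WF}]\label{conj}
For $1\le l\le p$, all the zeros of $M_{p,l}$ lie on the circle $|\kappa|=1$.
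\end{conjecture}

We prove it for every $p$, except possibly for finitely many values of $l$.

\begin{theorem}\label{zeros}
There is an absolute constant $l_0$ with the following properties.
\begin{enumerate}
\item Let $l\ge l_0$ or $1\le l\le6$. For every $p\ge l$, the polynomial $M_{p,l}$ has degree $l$, and its zeros are simple and lie on $\{|\kappa|=1\}\setminus\{-1\}$. The same holds for $\kappa\mapsto\kappa^{l/2}W_1^{(l)}(x)$, for every real $x$ with $|x|>2$.
\item Let $l\ge l_0$, and fix $p\ge l+1$ or a real $x$ with $|x|>2$. Write the zeros at orders $l$ and $l+1$ as $-e^{i\theta_k}$ and $-e^{i\theta'_k}$, with increasing angles in $(0,2\pi)$. Then
\[
\theta'_1<\theta_1<\theta'_2<\dots<\theta_l<\theta'_{l+1}.
\]
\end{enumerate}
\end{theorem}

The main step is the following asymptotic result.

\begin{theorem}\label{asym}
There is $R\in(1,\frac32)$ such that, as $l\to\infty$,
\[
G_{l,d}(z)=P_{l,d}(0)\,\Gamma(2-z)\,(2d)^z\,(1+o(1)),
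\]
uniformly in $l+1\le d\le3l$ and in complex $|z|\le R$. Moreover $P_{l,d}(0)>0$.
\end{theorem}

For a polynomial $M$ of the form \eqref{mix} we put
\[
\Lambda=\frac{\sum_d2d\,\omega(d)P_{l,d}(0)}{\sum_d\omega(d)P_{l,d}(0)}\in[2l+2,6l].
\]
The numbers $P_{l,d}(0)$ encode the coefficient of $\hbar^l$ in $W_1^{(l)}$, which obeys a closed quadratic recursion \cite{Ma}. The next statement shows that at large order this one coefficient determines the dependence on $\beta$.

\begin{corollary}\label{cor}
Let $M=M_{p,l}$ with $p\ge l$, or $M=M_l(x;\cdot)$ with $x>2$. As $l\to\infty$, uniformly in $p$ or $x$, and in $R^{-1}\le|\kappa|\le R$ with $\kappa\ne-1$,
\begin{equation}\label{twoterm}
\frac{M(\kappa)}{M(0)}=\Gamma(1+\kappa)\Lambda^{-\kappa}(1+o(1))+(-\kappa)^l\,\Gamma(1+1/\kappa)\Lambda^{-1/\kappa}(1+o(1)).
\end{equation}
On compact subsets of $|\kappa|<1$ the formula holds with the first term alone. The angles of the zeros satisfy, uniformly in $1\le k\le l$,
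\begin{equation}\label{angles}
(l+1)\theta_k=2\pi k+2\sin\theta_k\,\ln\Lambda+2\,\mathrm{Im}\ln\Gamma(2-e^{i\theta_k})+o(1).
\end{equation}
In particular $\theta_k=\frac{2\pi k}{l+1}+O\big(\frac{\ln l}l\big)$.
\end{corollary}

Section \ref{secA} proves Theorem \ref{asym}. Section \ref{secZ} deduces the corollary and Theorem \ref{zeros} for $l\ge l_0$. The orders $l\le6$ are treated in appendix \ref{app}.

\section{Proof of theorem \ref{asym}}\label{secA}

The letter $C$ denotes constants which may change from line to line, and $\preceq$ is the coefficientwise order on polynomials in $r$. For a quantity $F^{(l)}$ homogeneous in $(a,b)$, we write $F^{(l,j)}$ for the coefficient of $b^j$ at $a=1$.

\subsection{Reference polynomials}

Let $\T=r(1+r)\big[2(1+r)D-1\big]$. Thus
\[
\T r^d=\sum_{\delta=1}^3\tau_\delta(d)\,r^{d+\delta},\qquad \tau_1(d)=2d-1,\quad\tau_2(d)=4d-1,\quad\tau_3(d)=2d .
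\]
By \eqref{Am} we have $0\preceq A_mr^d\preceq\frac1m\T r^d$ for $d\ge m$. Define
\[
c^{(l)}=\T^{l-1}\big(r^2(1+r)\big)=\sum_{d=l+1}^{3l}c_{l,d}\,r^d,\qquad \Big\|\sum_{d=l+1}^{3l}\phi_dr^d\Big\|_l=\max_d\frac{|\phi_d|}{c_{l,d}} .
\]
It follows directly from the definitions that
\begin{equation}\label{basic}
l!\le c_{l,d}\le C^l\,l!,\qquad \|\T\phi\|_{l+1}\le\|\phi\|_l,\qquad \|r^\delta\phi\|_{l+1}\le\frac{\|\phi\|_l}{2l+1}\quad(\delta=1,2,3).
\end{equation}

For $l\ge1$ we gather the $f_m^{(l)}$, $m\ge1$, in a vector $f^{(l)}$. Summing \eqref{rec} over the indices $\ge m$ gives
\[
f^{(l+1)}=(a\bA+b\bB)f^{(l)},\qquad\bA=\bA_0+\bA_1 ,
\]
where the operators act on the component $v_m$ of a vector $v$ as follows:
\begin{itemize}
\item $\bA_0$ adds $A_mv_m$ to each of the components $1,\dots,m$;
\item $\bA_1$ adds $r^2(1+r)v_m$ to each of the components $1,\dots,m+1$;
\item $\bB$ adds $m\,r(1+r)v_m$ to the components $1,\dots,m+1$, and $(m+1)r^2(1+r)v_m$ to the components $1,\dots,m+2$.
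\end{itemize}
Adding all components, we obtain the sum rule
\begin{equation}\label{sumrule}
\sum_m\big((\bA+z\bB)v\big)_m=\sum_m\Big\{\T+r(1+r)\big[z(m+1)(m+(m+2)r)-(m-1)(1+r)\big]\Big\}v_m .
\end{equation}
At $z=0$ it gives $\sum_mf_m^{(l,0)}\preceq c^{(l)}$ by induction. By \eqref{rec} and \eqref{sym} we deduce
\begin{equation}\label{pureb}
f_m^{(l,l)}\preceq f_1^{(l,l)}=f_1^{(l,0)}\preceq c^{(l)} .
\end{equation}

\subsection{An a priori bound}

\begin{lemma}\label{apriori}
Uniformly in $1\le m\le2l$ and $0\le j\le l$,
\[
\|f_m^{(l,j)}\|_l\le\exp\Big(-\frac{m(l-j)}{4l}+o(l)\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{rec}, $f_m^{(l)}$ is a sum over paths from height $0$ to height $m$. The possible steps from height $h$ are:
\begin{itemize}
\item a down step to $h-1$, allowed if $h\ge2$, with factor $1$;
\item a level step, allowed if $h\ge1$, which applies $aA_h$;
\item up steps of type $b$, to $h+1$ with factor $bh\,r(1+r)$, or to $h+2$ with factor $b(h+1)r^2(1+r)$;
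\item an up step of type $a$, to $h+1$ with factor $a\,r^2(1+r)$.
\end{itemize}
Exactly $l$ steps are not down steps. We expand in monomials, so that each of them has a numerical weight and increases the degree in $r$ by some $\delta\in\{1,2,3\}$. No step increases the height more than the degree.

Fix $\vartheta\in(0,1)$, $\alpha\in(0,\frac12)$ and an integer $H\ge1$. Call an up step weak if it is of type $a$ or starts below height $H$. Weak steps have weight at most $H$, all steps have weight at most $12l$, and there are at most $C^l$ paths. So the paths with at least $\alpha l$ weak steps have total weight at most $(CH)^l(12l)^{(1-\alpha)l}\le e^{-l}\,l!$ for large $l$. By \eqref{basic} we may discard them.

From a remaining path, remove the level steps and call the result its skeleton. The skeleton has $n\le j+\alpha l$ up steps and some final degree $d'$. Let $m_1,m_2,\dots$ be the heights of its vertices other than the origin. Match each down step with the last earlier up step that crossed the same unit interval. An up step from height $h$ is matched at most twice, and it ends, as do its matched steps, at height at least $\max(h,1)$. Hence
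\begin{equation}\label{harm}
\sum_i\frac1{m_i}\le3l\Big(\alpha+\frac1H\Big).
\end{equation}

We now put back the $k=l-n$ level steps. Let $\rho=1-\frac{m-1}{4l}\ge\frac12$ and $\xi_i=\min(1,2/m_i)$. Consider a level step of increment $\delta$ at the vertex $i$. Let $d_i\le d'$ be the degree of the skeleton there, and $e$ the sum of the increments of the earlier level steps. The weight of this step is at most
\[
\frac{\tau_\delta(d_i+e)}{m_i}\le\rho\,\xi_i\,\tau_\delta(d'+e).
\]
For $m_i\ge2$ this inequality follows from $\rho\ge\frac12$. For $m_i=1$ it follows from $d_i\le d'-(m-1)$, from $d'+e\le3l$, and from $\tau_\delta(d-s)\le(1-\frac sd)\tau_\delta(d)$. The weights of the other steps do not depend on the degree. Therefore, summing over the positions and increments of the level steps replaces $r^{d'}$ by a polynomial $\preceq\rho^k\,\mathsf h_k(\xi)\,\T^kr^{d'}$, where $\mathsf h_k$ is the complete symmetric function. By \eqref{harm},
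\[
\mathsf h_k(\xi)\le\vartheta^{-k}\prod_i\frac1{1-\vartheta\xi_i}\le\vartheta^{-l}\exp\Big(\frac{6l(\alpha+1/H)}{1-\vartheta}\Big).
\]

It remains to sum over skeletons. Replace each up step of type $a$ by a double up step of type $b$ with the same increment, followed by a down step. This keeps $n$, $m$ and $d'$, and does not decrease the weight. Each image has at most $\sum_{i\le\alpha l}\binom li$ preimages. The images are paths of $f_m^{(n,n)}$, which is $\preceq c^{(n)}$ by \eqref{pureb}. Since $\T^kc^{(n)}=c^{(l)}$ and $k\ge l-j-\alpha l$, the remaining paths have norm at most
\[
l\sum_{i\le\alpha l}\binom li\;\vartheta^{-l}\exp\Big(\frac{6l(\alpha+1/H)}{1-\vartheta}-\frac{(m-1)(l-j-\alpha l)}{4l}\Big).
\]
We conclude by taking first $\vartheta$ close to $1$, and then $\alpha$ and $1/H$ small.
\end{proof}

For a vector $v$ whose components satisfy \eqref{support}, and for $\varepsilon>0$, we put
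\[
|v|_l=\sum_{m\ge2}g_m\|v_m\|_l,\qquad [v]_l=\sum_{m>\varepsilon l}g_m\|v_m\|_l,\qquad g_m=m^2e^{m/20}.
\]
We call $[v]_l$ the tail of $v$. Since $\frac1{20}<\frac1{16}$, Lemma \ref{apriori} gives, for fixed $\varepsilon$,
\begin{equation}\label{tails}
\|f_1^{(l,j)}\|_l+|f^{(l,j)}|_l\le e^{o(l)},\qquad [f^{(l,j)}]_l=O(e^{-\varepsilon l/100})\qquad\text{for }j\le\tfrac34l .
\end{equation}
The inequality $\sum_{i=2}^mi^2\le\frac{m^3}2$ gives $\frac1m\sum_{i=2}^mg_i\le\frac{g_m}2$. Hence
\begin{equation}\label{A0}
|\bA_0v|_{l+1}\le\tfrac12|v|_l,\qquad\|(\bA_0v)_1\|_{l+1}\le\|v_1\|_l+\tfrac18|v|_l .
\end{equation}
By \eqref{basic}, the contributions of $v_m$ to $\bA_1v$ and $\bB v$ have norm at most $C\frac ml\|v_m\|_l$. Also $\sum_{i\le m+2}g_i\le Cg_m$. So for $\mathbf X=\bA_1$ or $\bB$,
\begin{equation}\label{small}
\|(\mathbf Xv)_1\|_{l+1}+|\mathbf Xv|_{l+1}\le C\Big(\frac{\|v_1\|_l}l+\varepsilon|v|_l+[v]_l\Big),
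\end{equation}
where $C$ does not depend on $\varepsilon$. From now on $\varepsilon$ is a sufficiently small absolute constant.

\subsection{The middle coefficients}

Let $\Delta^{(l)}=(a-b)f^{(l)}$, so that $\Delta^{(l,j)}=f^{(l,j)}-f^{(l,j-1)}$. The duality forces the middle coefficients of $\Delta^{(l)}$ to be very small.

\begin{lemma}\label{flat}
There is $\gamma>0$ such that $\|\Delta_1^{(l,j)}\|_l+|\Delta^{(l,j)}|_l=O(e^{-\gamma l})$ for $|j-\frac l2|\le1$.
\end{lemma}

\begin{proof}
Let $\Xi^{(l)}=f^{(l)}(r;a,b)-f^{(l)}(r;b,a)$. The recursion and its image under $a\leftrightarrow b$ give
\begin{equation}\label{DX}
\Delta^{(l+1)}=(a\bA+b\bB)\Delta^{(l)},\qquad \Xi^{(l+1)}=(\bA-\bB)\Delta^{(l)}+(b\bA+a\bB)\,\Xi^{(l)} .
\end{equation}
By \eqref{sym}, the first component of $\Xi$ is always zero. We use $\Xi_1^{(l+1)}=0$ to eliminate $(\bA\Delta^{(l)})_1$ from the first equation, and find
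\begin{equation}\label{key}
\Delta_1^{(l+1)}=\Big((a+b)\bB\Delta^{(l)}-a(b\bA+a\bB)\,\Xi^{(l)}\Big)_1 .
\end{equation}
The term $aA_1\Delta_1^{(l)}$, which is not contracting, has disappeared.

Put $Y(l,j)=\max\big(\|\Delta_1^{(l,j)}\|_l,\,4|\Delta^{(l,j)}|_l,\,|\Xi^{(l,j)}|_l\big)$. We have $\Xi^{(l,j)}=f^{(l,j)}-f^{(l,l-j)}$. So for $\frac l4\le j\le\frac{3l}4$, \eqref{tails} shows that $Y(l,j)\le e^{o(l)}$, and that the tails of $\Delta^{(l,j)}$ and $\Xi^{(l,j)}$ are $O(e^{-\varepsilon l/100})$.

Let $\frac l4+1\le j\le\frac{3l}4$ and $Y^*=\max(Y(l,j),Y(l,j-1))$. We estimate the first entry of $Y(l+1,j)$ by \eqref{key} and the other two by \eqref{DX}. By \eqref{A0} and $\Xi_1=0$, the operator $\bA_0$ contributes at most $\frac18Y^*$, $\frac12Y^*$ and $\frac58Y^*$ to the three entries. By \eqref{small}, the other operators contribute at most $C(\varepsilon+\frac1l)Y^*+O(e^{-\varepsilon l/100})$. Hence, for large $l$,
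\[
Y(l+1,j)\le\tfrac34Y^*+O(e^{-\varepsilon l/100}).
\]
Starting from $|j-\frac l2|\le1$, we can apply this $\lfloor l/10\rfloor$ times without leaving the allowed range. This gives $Y(l,j)\le(\frac34)^{l/10}e^{o(l)}+O(e^{-\varepsilon l/200})$.
\end{proof}

\subsection{Evolution of the truncated polynomials}

Let $G^{(l)}(z)=\sum_{j\le l/2}\Delta^{(l,j)}z^j$. The first component of this vector is $\sum_dG_{l,d}(z)r^d$. With $J=\lfloor l/2\rfloor$ we have
\[
G^{(l+1)}=(\bA+z\bB)G^{(l)}+E^{(l)},\qquad E^{(l)}=\begin{cases}-z^{J+1}\bB\Delta^{(l,J)}&l\text{ even},\\ z^{J+1}\bA\Delta^{(l,J+1)}&l\text{ odd}.\end{cases}
\]
By Lemma \ref{flat} and \eqref{tails}--\eqref{small}, we can fix $R\in(1,\frac32)$ and $\gamma'>0$ such that $\|E_1^{(l)}\|_{l+1}$, $|E^{(l)}|_{l+1}$ and $[G^{(l)}]_l$ are $O(e^{-\gamma'l})$ for $|z|\le R$. The estimates of this subsection are uniform in that disc.

Let $S^{(l)}=\sum_mG_m^{(l)}$, so that $\|S^{(l)}-G_1^{(l)}\|_l\le|G^{(l)}|_l$. For large $l$, \eqref{A0} and \eqref{small} give
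\begin{equation}\label{ev1}
|G^{(l+1)}|_{l+1}\le\tfrac34|G^{(l)}|_l+\frac Cl\|S^{(l)}\|_l+Ce^{-\gamma'l}.
\end{equation}
In the sum rule \eqref{sumrule}, the operator for $m=1$ is $\T_z=\T+2z\,r(1+r)(1+3r)$. The operator for $m\ge2$ differs from it by a multiplication operator of norm $O(m^2/l)$. Therefore
\begin{equation}\label{ev2}
\|S^{(l+1)}-\T_zS^{(l)}\|_{l+1}\le\frac Cl|G^{(l)}|_l+Ce^{-\gamma'l}.
\end{equation}
The three coefficients of $\T_zr^d$ are $\tau_1(d)+2z$, $\tau_2(d)+8z$ and $\tau_3(d)+6z$. They are all of the form
\[
\tau_\delta(d)\Big(\frac{d+\delta}d\Big)^z\big(1+O(d^{-2})\big).
\]
We are thus led to define
\[
Q_{l,d}(z)=\frac{[r^d]S^{(l)}}{c_{l,d}\,(2d)^z},\qquad\pi_l(d,e)=\frac{c_{l,e}\,\tau_{d-e}(e)}{c_{l+1,d}},
\]
with $\tau_\delta=0$ for $\delta\notin\{1,2,3\}$. Note that $\sum_e\pi_l(d,e)=1$.

Put $U_l=1+\max_{i\le l}\max_d|Q_{i,d}|$ and $V_l=l^{-\mathrm{Re}\,z}|G^{(l)}|_l$. For large $l$, \eqref{ev1} and \eqref{ev2} become
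\[
V_{l+1}\le\tfrac45V_l+\frac{CU_l}l,\qquad Q_{l+1,d}=\sum_e\pi_l(d,e)\,Q_{l,e}+O\Big(\frac{U_l}{l^2}+\frac{V_l}l\Big).
\]
Since $U_l$ is nondecreasing, the first relation gives $V_l\le CU_l/l$. The second then gives $U_{l+1}\le(1+C/l^2)U_l$. So $U_l$ is bounded and $V_l=O(1/l)$.

The kernels $\pi_l$ define a Markov chain which runs backwards in $l$. Let $\mu^k_{l,d}$ be its law at order $k\le l$ when it starts from $d$ at order $l$. We have proved that the $Q_{l,d}$ are bounded and that
\begin{equation}\label{harmonic}
G_{l,d}=c_{l,d}\,(2d)^z\Big(Q_{l,d}+O\big(\tfrac1l\big)\Big),\qquad Q_{l,d}=\sum_e\mu^k_{l,d}(e)\,Q_{k,e}+O\big(\tfrac1k\big).
\end{equation}

We also need a lower bound at $z=0$. We have $f_1^{(k,0)}\succeq A_1^{k-1}c^{(1)}$, and the coefficients of $A_1r^d$ are at least $\tau_\delta(d)(1-\frac\delta{3d})$. Along a sequence of degrees $d_{i+1}=d_i+\delta_i$ with $d_1\in\{2,3\}$, we have $\sum_{i<k}\delta_i/d_i=\ln d_k+O(1)$ and $\sum_i(\delta_i/d_i)^2=O(1)$. Hence
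\[
Q_{k,e}(0)\ge P_{k,e}(0)/c_{k,e}\ge C^{-1}k^{-1/3}.
\]
For a large fixed $k$, this exceeds the error $O(\frac1k)$ in \eqref{harmonic}. Together with \eqref{pureb} we obtain, for all $l$ and $d$,
\begin{equation}\label{compare}
C^{-1}c_{l,d}\le P_{l,d}(0)\le c_{l,d}.
\end{equation}

\subsection{Limits of the backward chain}

We now find all the limits of $\mu^k_{l,d}$ as $l\to\infty$. This is a boundary problem for a weighted Pascal-type triangle, similar to the one studied in \cite{GO}.

\begin{lemma}\label{bessel}
For $\nu>0$ there is a unique nonnegative sequence $(B_d)_{d\ge2}$ with $B_2=1$ and
\begin{equation}\label{Beq}
\nu B_d=\sum_{\delta=1}^3\tau_\delta(d)B_{d+\delta}.
\end{equation}
It is positive and continuous in $\nu$. The ratio $\rho_d=B_{d+1}/B_d$ tends to $0$ as $\nu\to0$ and to $\infty$ as $\nu\to\infty$. For fixed $\nu$ we have $\rho_d=\frac\nu{2d}(1+O(\frac1d))$.
\end{lemma}

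\begin{proof}
If one term of a nonnegative solution vanishes, then by \eqref{Beq} so do the next three, and hence all earlier ones. So any such solution with $B_2=1$ is positive, and
\[
\rho_d=\frac\nu{\tau_1(d)+\tau_2(d)\rho_{d+1}+\tau_3(d)\rho_{d+1}\rho_{d+2}}\le\frac\nu{2d-1}.
\]
This gives the behaviour as $\nu\to0$ and as $d\to\infty$. For two solutions it also gives $|\rho_d-\rho_d'|\le\frac{C_\nu}d\max_{i=1,2}|\rho_{d+i}-\rho'_{d+i}|$. So $\rho_d=\rho'_d$ for large $d$, and then for all $d$. This proves uniqueness.

For existence, consider the Bessel functions $\mathcal J_n=J_{\nu+n-1/2}(\nu)$, $n\ge1$. We use the following classical facts \cite{Wa}. They are positive, and they decay faster than any exponential in $n$, locally uniformly in $\nu$. They satisfy $\nu(\mathcal J_{n-1}-2\mathcal J_n+\mathcal J_{n+1})=(2n-1)\mathcal J_n$. For fixed $n$ we have $\mathcal J_n/\mathcal J_1\to1$ as $\nu\to\infty$.

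In the variable $q$ we have $\T q^n=(2n-1)\sum_{n'>n}(n'-n)q^{n'}$. Summation by parts shows that the linear form $\mathfrak B(q^n)=(2n-1)\mathcal J_n$ satisfies $\mathfrak B\circ\T=\nu\,\mathfrak B$. Hence
\[
\mathfrak B(r^d)=\sum_{n\ge d}\binom{n-1}{d-1}(2n-1)\mathcal J_n
\]
is a positive solution of \eqref{Beq}, continuous in $\nu$, which we normalize. The ratio $\rho_d$ is the mean of $\frac{n-d}d$ for weights proportional to the terms of this sum. As $\nu\to\infty$ the normalized weight of every finite set tends to $0$, so $\rho_d\to\infty$.
\end{proof}

For $0<\nu<\infty$, let $\mu_\nu^k$ be the probability on $\{k+1,\dots,3k\}$ proportional to $c_{k,e}B_e$. By Lemma \ref{bessel} it extends continuously to $\nu\in[0,\infty]$, with $\mu_0^k$ and $\mu^k_\infty$ the point masses at $k+1$ and $3k$.

\begin{lemma}\label{boundary}
We have $\sum_d\mu_\nu^l(d)\,\mu^k_{l,d}=\mu^k_\nu$. If $l\to\infty$ and $\frac{d-l}{\ln l}\to\sigma\in[0,\infty]$, then $\mu^k_{l,d}\to\mu^k_\sigma$ for every $k$.
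\end{lemma}

\begin{proof}
Let $0<\nu<\infty$. Consider the forward chain $(d_l)$ with initial law $\mu_\nu^1$, which jumps from $d$ to $d+\delta$ with probability $\tau_\delta(d)B_{d+\delta}/(\nu B_d)$. Its law at order $l$ is $\mu_\nu^l$, and its backward kernels are the $\pi_l$. This proves the first claim, which extends to $\nu=0,\infty$ by continuity.

By Lemma \ref{bessel}, the jumps $2$ and $3$ have probabilities $\frac\nu d+O(d^{-2})$ and $O(d^{-2})$. Since $d_i>i$, we get $\mathbb E(d_l-l)=O(\ln l)$, and then $\sum_i\mathbb E|\frac1{d_i}-\frac1i|<\infty$. So $d_l-l$ is the sum of $\nu\ln l$, a term bounded in $L^1$, and a martingale of variance $O(\ln l)$. Therefore $\frac{d_l-l}{\ln l}\to\nu$ in probability.

For $e=d-3,\dots,d$, the ratio $\pi_l(d+1,e)/\pi_l(d,e)$ is proportional to $0,\ \tau_3/\tau_2,\ \tau_2/\tau_1,\ \infty$. This sequence is nondecreasing, because $\tau_3/\tau_2\le1\le\tau_2/\tau_1$. So $\pi_l(d,\cdot)$ increases stochastically with $d$, and so does $\mu^k_{l,d}$.

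Now let $\frac{d-l}{\ln l}\to\sigma$, and let $\mu$ be a limit point of $\mu^k_{l,d}$. If $0<\nu<\sigma$, then $d_l\le d$ with probability tending to one. By the first claim, $\mu$ then dominates $\mu_\nu^k$ stochastically. In the same way $\mu_\nu^k$ dominates $\mu$ if $\sigma<\nu<\infty$. Letting $\nu\to\sigma$ gives $\mu=\mu^k_\sigma$. For $\sigma=0$ or $\infty$ one inequality is enough, because $\mu_0^k$ and $\mu_\infty^k$ are the smallest and the largest laws.
\end{proof}

By \eqref{harmonic} and the first claim of the lemma, the limit
\[
Q^\sigma(z)=\lim_{k\to\infty}\sum_e\mu_\sigma^k(e)\,Q_{k,e}(z)
\]
exists, uniformly in $\sigma\in[0,\infty]$ and $|z|\le R$. It is continuous in $(\sigma,z)$ and holomorphic in $|z|<R$. The second claim and \eqref{harmonic} give
\begin{equation}\label{Qlim}
Q_{l,d}\to Q^\sigma\ \text{ uniformly in }|z|\le R,\qquad\text{when }l\to\infty\text{ and }\frac{d-l}{\ln l}\to\sigma .
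\end{equation}

\subsection{Identification of the Gamma factor}

We compute $Q^\nu$ from the high moments of the ensemble at fixed $N$. The factor $\Gamma(1+\kappa)$ comes from a ratio of partition functions, as in the formal computation of \cite{GM}.

Fix $0<\nu<\infty$; constants may now depend on $\nu$. Let $\mathfrak m_p(z)$ be the coefficient of $x^{-2p-1}$ in $u_1$ at $(t,a,b)=(\nu,1,z)$. By homogeneity,
\[
\mathfrak m_p(z)=\nu^{p+1}M_{p,0}+\sum_{l\ge1}\sum_d\nu^{p+1-l}\,\omega_p(d)\,P_{l,d}(z),
\]
where $M_{p,0}\le4^p$ is a Catalan number. Let $\mathbb P_p$ be the probability on pairs $(l,d)$ proportional to $\nu^{p+1-l}\omega_p(d)c_{l,d}$, and let $\Sigma_p$ be the total of these weights. The pair $(p,p+1)$ shows that $\Sigma_p\ge\nu\,p!$. We also have $\omega_p(d)\le C^p$ and $c_{l,d}\le C^l\,l!$. So for each $\eta>0$, the probability that $l\le(1-\eta)p$ decays faster than any exponential in $p$. Recall also that $l<d\le p+1$.

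Draw $(l,d)$ from $\mathbb P_p$ conditioned on $l\ge k$, and run the backward chain down to order $k$. The resulting law is proportional to $c_{k,e}B_{p,e}$, where
\[
B_{p,e}=\sum_{n\ge0}\nu^{-n}\sum_d\omega_p(d)\,[r^d]\T^nr^e=\omega_p(e)+\frac1\nu\sum_\delta\tau_\delta(e)B_{p,e+\delta}.
\]
We have $B_{p,2}\ge\nu^{1-p}p!$ and $B_{p,e+1}\le\nu B_{p,e}$. So $B_{p,e}/B_{p,2}$ is bounded in $p$, and every limit point is a nonnegative solution of \eqref{Beq}. By uniqueness, the law at order $k$ tends to $\mu_\nu^k$. Then \eqref{harmonic} gives $\mathbb E_p\,Q_{l,d}\to Q^\nu$.

Let $-1<z<0$. Since $\deg G_{l,d}\le\frac l2$, the last term of \eqref{split} is at most $|z|^{l/2}\max_{|w|=1}|G_{l,d}(w)|$ in modulus. Hence $(1-z)P_{l,d}(z)=c_{l,d}(2d)^z(Q_{l,d}(z)+O(\frac1l))$. Combining these facts, we get
\begin{equation}\label{side1}
\lim_{p\to\infty}\frac{(1-z)\,\mathfrak m_p(z)}{\Sigma_p\,(2p)^z}=Q^\nu(z).
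\end{equation}

Now take an integer $N>\nu$, and $\kappa=\nu/N$, $z=-\kappa$. Proposition \ref{linear} with $a=1$ gives $\mathfrak m_p(z)=\nu\langle\lambda_1^{2p}\rangle$. By Mehta's integral \cite{Fo}, the total mass of that weight is $(2\pi)^{N/2}\prod_{j=1}^N\frac{\Gamma(1+j\kappa)}{\Gamma(1+\kappa)}$. By dominated convergence, the density of $\lambda_1$ at $\lambda\to\pm\infty$ is therefore equivalent to
\[
\frac{\Gamma(1+\kappa)}{\sqrt{2\pi}\,\Gamma(1+\nu)}\,|\lambda|^{2\nu-2\kappa}e^{-\lambda^2/2}.
\]
It follows that, as $p\to\infty$,
\begin{equation}\label{side2}
\mathfrak m_p(z)\sim\Gamma(1-z)(2p)^z\cdot\frac{(2p-1)!!\,(2p)^\nu}{\Gamma(\nu)}.
\end{equation}
Comparing \eqref{side1} and \eqref{side2}, we see that $Q^\nu(z)/\Gamma(2-z)$ takes the same value at all the points $z=-\nu/N$ with $N>\nu$. These points accumulate at $0$. So
\[
Q^\nu(z)=\Gamma(2-z)\,Q^\nu(0)\qquad(|z|\le R),
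\]
and by continuity this also holds for $\nu=0$ and $\nu=\infty$.

Every sequence of pairs $(l,d)$ with $l\to\infty$ has a subsequence to which \eqref{Qlim} applies. Hence $Q_{l,d}(z)-\Gamma(2-z)Q_{l,d}(0)\to0$, uniformly in $d$ and $|z|\le R$. The function $\Gamma(2-z)$ is bounded away from $0$ on this disc. With \eqref{harmonic} and \eqref{compare}, this proves Theorem \ref{asym}.\qed

\section{Proof of theorem \ref{zeros} for large $l$ and of corollary \ref{cor}}\label{secZ}

Since $W_1^{(l)}$ is odd in $x$, we may assume $x>2$. Let $M$ be as in \eqref{mix}, and put $P(z)=M(-z)$ and $G=\sum_d\omega(d)G_{l,d}$.

\subsection{The zeros lie on the circle}

We have $(2d)^z=(2\sqrt3\,l)^ze^{sz}$ with $s$ real and $|s|\le\frac12\ln3$. For $|z|\le R$, the argument of $e^{sz}$ is at most $\frac34\ln3<\frac\pi3$ in absolute value. By Theorem \ref{asym} there is $l_0$ such that, for $l\ge l_0$, all the numbers
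\[
\frac{G_{l,d}(z)}{\Gamma(2-z)\,(2\sqrt3\,l)^z},\qquad l+1\le d\le3l,\quad|z|\le R,
\]
have positive real part. So $G$ has no zero in $|z|\le R$, whatever the weights are.

The conclusion is a classical argument, see \cite{LS}. The polynomial $G$ is real, so $\Phi(z)=z^{l+1}G(1/z)/G(z)$ is a Blaschke product of degree $l+1$. On the circle we have $\Phi(e^{i\theta})=e^{i\Theta_l(\theta)}$ with
\[
\Theta_l(\theta)=(l+1)\theta-2\,\mathrm{Im}\ln G(e^{i\theta}),
\]
where the logarithm is real at $z=0$. The function $\Theta_l$ increases strictly from $0$ to $2\pi(l+1)$ on $[0,2\pi]$. By \eqref{split}, $(1-z)P=G\,(1-\Phi)$. So $P$ vanishes at the $l$ distinct points $e^{i\theta_k}$ given by
\begin{equation}\label{quant}
\Theta_l(\theta_k)=2\pi k,\qquad1\le k\le l .
\end{equation}
Since $\deg P\le l$ and $P(0)>0$, the degree is $l$, and these zeros are simple and are the only ones. This proves the first part of Theorem \ref{zeros} for $l\ge l_0$.

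\subsection{Concentration of the degree}

We write $\Lambda_l$ for $\Lambda$ at order $l$, with $p$ or $x$ kept the same.

\begin{lemma}\label{conc}
Uniformly in $p\ge l$ or $x>2$, and in $|z|\le R$,
\begin{equation}\label{Gmix}
G(z)=M(0)\,\Gamma(2-z)\,\Lambda_l^z\,(1+o(1)).
\end{equation}
Uniformly in $p\ge l+1$ or $x>2$, we also have $\Lambda_{l+1}\le\Lambda_l(1+o(1))$.
\end{lemma}

\begin{proof}
The weights $\omega(d)$ are log-concave for $d\ge3$. This is clear for $y\,r^d$. For the moments, \eqref{omega} gives
\[
\sum_{d\ge3}\omega_p(d)\,u^{d-3}=F(1+u),\qquad F(u)=\sum_{k=0}^{p-2}\binom{2p}{p-2-k}u^k .
\]
We then apply Hoggar's theorem \cite{Ho}: if the coefficients of a polynomial $F(u)$ are positive and log-concave, so are those of $F(1+u)$.

Next, $c^{(l)}$ is divisible by $r^{l+1}(1+r)^l$ and has $l-1$ distinct zeros in $(-1,0)$. This follows by induction from Rolle's theorem, because on that interval
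\[
\T\phi=2r^2(1+r)^2\,\chi^{-1}(\chi\phi)',\qquad\chi=\Big|\frac{1+r}r\Big|^{1/2}.
\]
So all the $3l$ zeros of $c^{(l)}$ are real, and Newton's inequalities give $c_{l,d}^2\ge(1+\frac1l)\,c_{l,d-1}c_{l,d+1}$. Let $d^*$ maximize $c_{l,d}\,\omega(d)$. With $n=|d-d^*|$ we obtain
\begin{equation}\label{gauss}
c_{l,d}\,\omega(d)\le e^{-n(n-1)/4l}\,c_{l,d^*}\,\omega(d^*).
\end{equation}
By \eqref{compare}, the probability proportional to $\omega(d)P_{l,d}(0)$ is therefore concentrated on $d=d^*+o(l)$. So $\Lambda_l\sim2d^*$, and Theorem \ref{asym} gives \eqref{Gmix}.

At order $l+1$, the weight $c_{l+1,d'}\,\omega(d')$ is the sum of the numbers $w(d,\delta)=c_{l,d}\,\tau_\delta(d)\,\omega(d+\delta)$ over $d+\delta=d'$. Let $d\ge d^*$. Then $\tau_\delta(d)\le3\tau_\delta(d^*)$, and $\omega(d+\delta)\,\omega(d^*)\le\omega(d)\,\omega(d^*+\delta)$ by log-concavity. With \eqref{gauss} this gives $w(d,\delta)\le3e^{-n(n-1)/4l}\,w(d^*,\delta)$. Hence the weights at order $l+1$ are concentrated on $d'\le d^*+o(l)$, and \eqref{compare} gives the second claim.
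\end{proof}

Inserting \eqref{Gmix} in \eqref{split} gives \eqref{twoterm}. On a compact subset of $|z|<1$ we have $|z^{l+1}G(1/z)|\le|z|^{l/2}\max_{|w|=1}|G(w)|$, which is negligible compared with $|G(z)|$.

The logarithm of the factor $1+o(1)$ in \eqref{Gmix} is holomorphic in $|z|<R$ and real on the real axis. By Cauchy's estimate its derivative is $o(1)$ on the closed unit disc. So its imaginary part at $e^{i\theta}$ is $o(1)\sin\theta$, and
\begin{equation}\label{phase}
\Theta_l(\theta)=(l+1)\theta-2\,\mathrm{Im}\ln\Gamma(2-e^{i\theta})-2\sin\theta\,\big(\ln\Lambda_l+o(1)\big).
\end{equation}
With \eqref{quant} this gives \eqref{angles}. Corollary \ref{cor} is proved.\qed

\subsection{Interlacing}

By \eqref{phase},
\[
\Theta_{l+1}(\theta)-\Theta_l(\theta)=\theta-2\sin\theta\,\Big(\ln\frac{\Lambda_{l+1}}{\Lambda_l}+o(1)\Big).
\]
We have $\frac13\le\Lambda_{l+1}/\Lambda_l\le1+o(1)$. After increasing $l_0$, the last bracket lies in $[-\frac32,\frac14]$. So the difference lies in $(0,2\pi)$ for $0<\theta\le\pi$. Replacing $\theta$ by $2\pi-\theta$ replaces the difference by $2\pi$ minus itself, so the same holds on $(0,2\pi)$. Therefore $2\pi k<\Theta_{l+1}(\theta_k)<2\pi(k+1)$, which means that $\theta'_k<\theta_k<\theta'_{k+1}$. This is the second part of Theorem \ref{zeros}.\qed

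\section{Limitations of the method}

We have not proved Conjecture \ref{conj} in full. The orders $7\le l<l_0$ are missing, and we give no value for $l_0$. The estimates leading to \eqref{harmonic} could be made explicit, although with poor constants, but the identification of $\Gamma(2-z)$ uses compactness. For a given order, the finite sign test of appendix \ref{app} settles all moments at once whenever it succeeds. A complete proof along these lines would need an explicit $l_0$ small enough for this test to be run.

We have also treated only the one-point function of the Gaussian model. It is natural to ask the same question for the correlation functions at coinciding points $W_n^{(l)}(x,\dots,x)$ considered in \cite{Ma}, and for the Laguerre moments of \cite{FRW}. In each case, the first task would be to find a replacement for \eqref{rec} with nonnegative coefficients.

\appendix

\section{The first six orders}\label{app}

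We prove the first part of Theorem \ref{zeros} for $l\le6$. The case $l=1$ is immediate from $f_1^{(1)}$. For $2\le l\le6$ we substitute $x/y=\frac{1+q}{1-q}$ and $y^{-2}=\frac q{(1-q)^2}$ in the formulas (3.5)--(3.9) of \cite{WF}. This gives
\[
f_1^{(l)}=\frac{q^{l+1}}{(1-q)^{3l}}\sum_{e=0}^{l-1}q^e\sum_{i=0}^{n}N_{l,e,i}\,(a+b)^{l-2i}(-ab)^i,\qquad n=\lfloor l/2\rfloor .
\]
The rows $(N_{l,e,0},\dots,N_{l,e,n})$ are the following.

{\footnotesize
\[
\begin{array}{c|l|l|l|l|l}
e&l=2&l=3&l=4&l=5&l=6\\ \hline
0&3,\,1&15,\,13&105,\,160,\,21&945,\,2136,\,753&10395,\,31701,\,20175,\,1485\\
1&2,\,0&35,\,20&489,\,611,\,63&7044,\,14149,\,4353&110382,\,311449,\,181443,\,12078\\
2&&10,\,1&437,\,386,\,21&12308,\,20883,\,5109&308772,\,787136,\,404050,\,22924\\
3&&&74,\,23,\,0&6117,\,7803,\,1236&294712,\,650460,\,276039,\,12078\\
4&&&&706,\,445,\,21&95827,\,167257,\,51327,\,1485\\
5&&&&&8162,\,8567,\,1236,\,0
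\end{array}
\]}

For $x>2$, the polynomial $M_l(x;\cdot)$ combines the rows with positive weights. The polynomial $M_{p,l}$ combines them with the weights $[q^{p-l-e}](1+q)^{2p}(1-q)^{2-3l}$. These are nonnegative, and positive for $e=0$.

Take $a=e^{-i\theta/2}$, $b=e^{i\theta/2}$ and $h=a+b=2\cos\frac\theta2$. Then
\[
e^{-il\theta/2}M(-e^{i\theta})=h^{l-2n}F(h^2),
\]
where $F$ is the corresponding combination of the polynomials $F_e(u)=\sum_i(-1)^iN_{l,e,i}\,u^{n-i}$. We have $(-1)^nF(0)>0$. We also have $F(4)=M(-1)>0$, by the positivity of \eqref{rec}. From the table one checks, for every $e$:
\begin{itemize}
\item for $l=4$, $F_e(\frac14)<0$;
\item for $l=5$, $F_e(\frac12)<0$;
\item for $l=6$, $F_e(\frac18)>0$ and $F_e(\frac45)<0$.
\end{itemize}
In all cases $F$ changes sign $n$ times on $(0,4)$. So $h^{l-2n}F(h^2)$ has $l$ distinct zeros in $(-2,2)$. They give $l$ distinct zeros of $M$ on $\{|\kappa|=1\}\setminus\{-1\}$.\qed

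\end{document}
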